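\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumitem, booktabs, geometry, hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\title{
    \hrule height 2pt
    \vspace{10pt}
    AlphaGrad Stationarity: A Proof from One Coordinate Bound
    \vspace{10pt}
    \hrule height 1pt
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a shorter proof of Sane's non-convex convergence theorem for AlphaGrad, the optimizer that applies $\tanh(\alpha\,\cdot)$ to each coordinate of the normalized gradient. Both lemmas of the original argument are replaced by one observation: $\tanh^2(sz)\le\tanh^2 s$ whenever $|z|\le1$. Its value at $s=\alpha$ bounds the length of a step, and its integral over $[0,\alpha]$ bounds the progress of that step. We obtain: (1) a lemma-free proof of the bound under the original hypotheses; (2) an error term smaller by the factor $\tanh^2\alpha$; (3) a precise form of the theorem's closing assertion that $\liminf\|\nabla f(x_t)\|_2=0$. That assertion is valid when the step size is sent to zero as the theorem prescribes. It can fail along a single run with a fixed step size, and we determine the exact threshold.
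\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:introduction}

Normalized and sign-based gradient methods control the size of an update without storing any gradient history. Their convergence on smooth objectives is usually derived from two estimates: the update is not too long, and it is well aligned with the gradient \cite{PolyakTsypkin, Bernstein, Balles}. For pure normalization and for pure signs, both estimates are immediate.

AlphaGrad, proposed by Sane \cite{Sane}, lies between these two methods. Its main guarantee is a non-convex stationarity bound \cite[Theorem 2]{Sane}, whose proof treats the two estimates in separate lemmas. Most of the work is in the alignment lemma. It introduces an auxiliary function, computes its second derivative, deduces a chord inequality from concavity, and extends that inequality to signed coordinates. We know of no other proof of the theorem. The general analyses of smooth clipping in \cite{Williamson, Softsign} use more machinery and different hypotheses.

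In this note, we treat the steepness $\alpha$ as a variable of integration. Since $\tanh'=1-\tanh^2$, an upper bound on the size of a coordinate is also a lower bound on the rate at which it grows with $\alpha$. The alignment estimate is therefore the integral of the length estimate.

Our contributions are the following:
\begin{enumerate}[noitemsep, topsep=0pt]
    \item We prove the stationarity bound from a single coordinate inequality, for all parameter values and with a better constant (Theorem \ref{thm:main}).
    \item We settle the limit assertion along a single run, which the original proof does not establish (Theorem \ref{thm:limit}). This part is not needed for the first.
\end{enumerate}

Section \ref{sec:formulation} recalls the iteration and the statement to be proved. Section \ref{sec:convergence} contains the proofs, and Section \ref{sec:related} compares them with earlier work.

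\section{The AlphaGrad Iteration: Mathematical Formulation}
\label{sec:formulation}

Fix $\alpha,\epsilon,\eta>0$ and $x_1\in\mathbb{R}^n$. The iteration analyzed in \cite{Sane} has three stages.
\begin{enumerate}
    \item \textbf{Normalization:} with $g_t=\nabla f(x_t)$ and $N_t=\|g_t\|_2$, set $\tilde g_t=g_t/(N_t+\epsilon)$.
    \item \textbf{Smooth Clipping:} set $g'_{t,i}=\tanh(\alpha\tilde g_{t,i})$ for $1\le i\le n$.
    \item \textbf{Update:} set $x_{t+1}=x_t-\eta g'_t$.
\end{enumerate}

\begin{assumption}[Smoothness and a Lower Bound]
\label{asm:smooth}
The gradient of $f:\mathbb{R}^n\to\mathbb{R}$ is $L$-Lipschitz, where $L>0$, and $f\ge f_{inf}$ everywhere.
\end{assumption}

Smoothness enters only through the usual descent inequality \cite[Lemma 1.2.3]{Nesterov}:
\begin{equation}
\label{eq:descent}
f(x+d)-f(x)-\langle\nabla f(x),d\rangle
=\int_0^1\langle\nabla f(x+sd)-\nabla f(x),d\rangle\,ds
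\le\frac L2\|d\|_2^2 .
\end{equation}

\subsection{The Statement to Be Proved}

Write
\[
\tau=\tanh\alpha,\qquad h_t=\frac{N_t^2}{N_t+\epsilon},\qquad
\Delta=f(x_1)-f_{inf},\qquad \eta^*_T=\sqrt{\frac{2\Delta}{LnT}} .
\]
We take $\Delta>0$, since otherwise $x_1$ is a minimizer and every $g_t$ vanishes. Theorem 2 of \cite{Sane} states that, under Assumption \ref{asm:smooth},
\begin{equation}
\label{eq:target}
\min_{t\le T}h_t\le\frac1T\sum_{t=1}^Th_t\le\frac{\Delta}{\eta T\tau}+\frac{L\eta n}{2\tau},
\end{equation}
and that $\eta=\eta^*_T$ gives the rate $O\big(\sqrt{Ln\Delta/(\tau^2T)}\big)$. It ends with the assertion $\liminf N_t=0$, obtained by letting $T\to\infty$ in this rate.

\section{Convergence Analysis}
\label{sec:convergence}

\subsection{Convergence in the Non-Convex Setting}

\begin{theorem}[Stationarity Bound]
\label{thm:main}
Under Assumption \ref{asm:smooth}, for all $\alpha,\epsilon,\eta>0$ and $T\ge1$,
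\begin{equation}
\label{eq:main}
\min_{t\le T}h_t\le\frac1T\sum_{t=1}^Th_t\le\frac{\Delta}{\eta T\tau}+\frac{L\eta n\tau}{2}.
\end{equation}
\end{theorem}

\begin{proof}
Since $|\tilde g_{t,i}|\le1$, we have $\tanh^2(s\tilde g_{t,i})\le\tanh^2s$ for every $s$. Taking $s=\alpha$ gives $\|g'_t\|_2^2\le n\tau^2$. Integrating over $s$, with $\tanh'=1-\tanh^2$, gives
\begin{equation}
\label{eq:align}
\langle g_t,g'_t\rangle
=\sum_{i=1}^n\frac{g_{t,i}^2}{N_t+\epsilon}\int_0^\alpha\big(1-\tanh^2(s\tilde g_{t,i})\big)\,ds
\ge h_t\int_0^\alpha(1-\tanh^2s)\,ds=\tau h_t .
\end{equation}
So \eqref{eq:descent} with $d=-\eta g'_t$ yields
\begin{equation}
\label{eq:step}
f(x_t)-f(x_{t+1})\ge\eta\tau h_t-\tfrac12L\eta^2n\tau^2 .
\end{equation}
Sum over $t\le T$, where the left sides total at most $\Delta$, and divide by $\eta T\tau$.
\end{proof}

\textit{Remark on the Original Statement:} Since $\tau<1$, \eqref{eq:main} implies \eqref{eq:target}. At $\eta=\eta^*_T$ it gives
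\[
\min_{t\le T}h_t\le\Big(\frac1\tau+\tau\Big)\sqrt{\frac{Ln\Delta}{2T}}\le\sqrt{\frac{2Ln\Delta}{\tau^2T}},
\]
which is the stated rate. The function $N^2/(N+\epsilon)$ is positive and increasing for $N>0$. Hence these tuned runs satisfy $\min_{t\le T}N_t\to0$ as $T\to\infty$, which is the limit that the argument in \cite{Sane} establishes.

\medskip
\textit{Remark on the Constants:} The bound \eqref{eq:main} depends on $\eta$ and $\alpha$ only through $\eta\tau$. Thus $\eta=\eta^*_T/\tau$ gives $\sqrt{2Ln\Delta/T}$ for every $\alpha$. Moreover, $\|g'_t\|_2\le\alpha\|\tilde g_t\|_2\le\alpha$, so $n\tau^2$ may be replaced in \eqref{eq:step} by $\min\{n\tau^2,\alpha^2\}$. For fixed $\alpha$ this gives a dimension-free rate, a possibility raised in \cite[Section 3.3]{Sane}.

\subsection{Convergence Along a Single Run}

Changing $T$ changes $\eta^*_T$, and with it the whole trajectory. The limit above therefore compares different runs. For one infinite run, the situation is as follows.

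\begin{theorem}[The Limit Assertion]
\label{thm:limit}
Fix $L,\alpha,\epsilon>0$ and $n\ge1$.
\begin{itemize}
    \item[\textbf{(a)}] Under Assumption \ref{asm:smooth}, positive step sizes $\eta_t\to0$ with $\sum_t\eta_t=\infty$ give $\liminf_tN_t=0$. This includes $\eta_t=\eta^*_t$.
    \item[\textbf{(b)}] Under Assumption \ref{asm:smooth}, a constant step size $\eta\le2\epsilon/(L\alpha)$ gives $N_t\to0$.
    \item[\textbf{(c)}] Let $\eta>2\epsilon/(L\alpha)$ and $T\ge1$. There are a point $x_1$ and a function $f$ satisfying Assumption \ref{asm:smooth}, with $f_{inf}=\inf f$ and $\eta^*_T=\eta$, such that $N_t$ is a positive constant along the run with step size $\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Otherwise $h_t\ge c$ for some $c>0$ and all large $t$. Then \eqref{eq:step} gives $f(x_t)-f(x_{t+1})\ge\eta_t\tau c/2$ for all large $t$. This forces $f(x_t)\to-\infty$, a contradiction.

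(b) We have $g'_{t,i}=w_ig_{t,i}/(N_t+\epsilon)$, where $w_i\in[0,\alpha]$ is the $i$-th integral in \eqref{eq:align}. Since $w_i^2\le\alpha w_i$, it follows that $\|g'_t\|_2^2\le\alpha\langle g_t,g'_t\rangle/(N_t+\epsilon)$. By \eqref{eq:descent}, \eqref{eq:align} and $L\eta\alpha\le2\epsilon$,
\[
f(x_t)-f(x_{t+1})\ge\eta\langle g_t,g'_t\rangle\Big(1-\frac{L\eta\alpha}{2(N_t+\epsilon)}\Big)
\ge\frac{\eta\tau N_t^3}{(N_t+\epsilon)^2}.
\]
The last expression is thus summable in $t$. It is positive and increasing in $N_t>0$, so $N_t\to0$.

(c) The function
\[
r\longmapsto\eta\tanh\Big(\frac{\alpha Lr}{Lr+\epsilon}\Big)-2r
\]
vanishes at $0$, has slope $\eta\alpha L/\epsilon-2>0$ there, and is negative at $\eta/2$. Let $r\in(0,\eta/2)$ be a zero, and put $b=\sqrt{(r^2+nTη^2)/2}$, so that $b>r$. Define $\varphi$ by $\varphi(0)=0$ and
\[
\varphi'(y)=\begin{cases}
y,&y\le r,\\
2r-y,&r\le y\le2r+b,\\
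\min\{y-2r-2b,\,0\},&y\ge2r+b.
\end{cases}
\]
Then $\varphi'$ is $1$-Lipschitz. The function $\varphi$ is nonnegative up to $y=2r$, and afterwards falls from $r^2$ to its minimum $r^2-b^2<0$.

Let $e_1$ be the first coordinate vector, and take $f(x)=L\varphi(\langle x,e_1\rangle)$ and $x_1=re_1$. Then $\Delta=L(b^2-r^2/2)=LnT\eta^2/2$, so $\eta^*_T=\eta$. Since $\nabla f(\pm re_1)=\pm Lre_1$, the choice of $r$ makes the iterates alternate between $re_1$ and $-re_1$. Hence $N_t=Lr$ for all $t$.
\end{proof}

\textit{Remark on the Fixed-Step Reading:} By (c), the last sentence of \cite[Theorem 2]{Sane} is false if it is read as a claim about one run with a fixed step size, even the tuned one. By (b) and (c), a fixed step size guarantees it for all admissible objectives and starting points exactly when $L\eta\alpha\le2\epsilon$.

\subsection{Convergence in the Convex Setting}

The convex bound of \cite[Theorem 1]{Sane} follows from Theorem \ref{thm:main} as well. Suppose also that $f$ is convex with minimizer $x^*$ and that $\|x_t-x^*\|_2\le D$ for all $t$. Take $f_{inf}=f(x^*)$, and assume that $\gamma_{min}=\inf_t\tau N_t/(N_t+\epsilon)$ is positive. Convexity gives $f(x_t)-f(x^*)\le DN_t\le D\tau h_t/\gamma_{min}$, so
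\[
\frac1T\sum_{t=1}^T\big(f(x_t)-f(x^*)\big)\le\frac{D\Delta}{\eta T\gamma_{min}}+\frac{DL\eta n\tau^2}{2\gamma_{min}} .
\]
At $\eta=\eta^*_T$, the step size used in the proof in \cite{Sane}, this is at most $D\sqrt{2Ln\Delta/T}/\gamma_{min}$. The tuned statement printed there has a different power of $D$ from the one its proof yields. We claim only the form just given.

\subsection{Discussion of the Simplification}

The original proof is already elementary, and we keep its use of \eqref{eq:descent} and of a telescoping sum. The saving lies in the part specific to AlphaGrad. The decrease of $\tanh'$ on $[0,\infty)$ is the same property as the concavity used in \cite{Sane}. In the form \eqref{eq:align}, however, it needs no separate verification, because it is the inequality that already bounds the step. Only squares of coordinates occur, so signs need no treatment either.

Some estimate of this kind is unavoidable, because \eqref{eq:target} itself implies the chord inequality $\tanh(\alpha z)\ge z\tanh\alpha$ for $0<z<1$. To see this, take $n=1$ and $N=\epsilon z/(1-z)$. Let
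\[
f(0)=f_{inf}=0,\qquad f'(x)=\max\{-N,\min\{Lx,N\}\},\qquad x_1=N/L+T\eta\tanh(\alpha z).
\]
Then $g_t=N$ for $t\le T$ and $\Delta=N^2/(2L)+NT\eta\tanh(\alpha z)$, so \eqref{eq:target} reads
\[
\tau Nz\le N\tanh(\alpha z)+\frac{N^2}{2L\eta T}+\frac{L\eta}{2}.
\]
Letting $T\to\infty$ and then $\eta\to0$ gives the chord inequality. Every proof of the theorem therefore proves this inequality too, and ours spends the single line \eqref{eq:align} on it.

\section{Related Work and Origins of the Argument}
\label{sec:related}

\subsection{Comparison with Existing Analyses}

\paragraph{The Original Proof \cite{Sane}:} This is the closest work. The algorithm, the bound \eqref{eq:target} and the inequality $\langle g_t,g'_t\rangle\ge\tau h_t$ are due to Sane.

\textit{Difference:} We obtain that inequality and a sharper length bound from one observation, without invoking either lemma of \cite{Sane}.

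\paragraph{Pseudogradient and Sign Methods \cite{PolyakTsypkin, Bernstein, Balles}:} Summing the descent inequality along aligned directions is classical. So is the argument for diminishing step sizes in Theorem \ref{thm:limit}(a).

\textit{Difference:} We claim no novelty for these steps. Our contribution is the way their two inputs are verified.

\paragraph{Smoothed Signs and Soft Clipping \cite{Softsign, Williamson, Wang}:} Feoktistov et al.\ \cite{Softsign} analyze $\tanh$ updates through a strongly convex regularizer and its Fenchel conjugate, under a step-size restriction. Williamson et al.\ \cite{Williamson} treat componentwise clipping as a perturbation of SGD, assuming a moment bound on the iterates. Bounding a sigmoid by writing it as the integral of its derivative is a standard device. It appears, for example, for the Gaussian smoothed sign in \cite[Lemma C.5]{Wang}.

\textit{Difference:} These works allow stochastic gradients, which we do not. Theorem \ref{thm:main} concerns the normalized update, and it restricts neither the step size nor the iterates.

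\paragraph{Period-Two Orbits \cite{Ma, Loh}:} Oscillation at a fixed step size is well known for related methods. Ma, Wu and E \cite{Ma} describe it for RMSProp on a quadratic. Loh et al.\ \cite[Theorem 5.4]{Loh} find a threshold of the form $2\epsilon/L$ for period-two orbits of RMSProp.

\textit{Difference:} Theorem \ref{thm:limit}(c) carries this mechanism over to AlphaGrad and arranges for the step size to be the tuned one.

\subsection{Proof Comparison Summary}

Table \ref{tab:comparison} lists the ingredients of the two proofs of the stationarity bound.

\begin{table}[ht]
\centering
\caption{Ingredients of the Two Proofs}
\label{tab:comparison}
\begin{tabular}{@{}lcc@{}}
\toprule
Ingredient & Sane \cite{Sane} & Theorem \ref{thm:main}\\
\midrule
Scalar inequalities for $\tanh$ & Two & One\\
Auxiliary concave function & Yes & No\\
Highest derivative of $\tanh$ used & Second & First\\
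Reduction to nonnegative coordinates & Yes & No\\
Descent inequality and telescoping & Yes & Yes\\
Resulting error term & $L\eta n/(2\tau)$ & $L\eta n\tau/2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Final Remarks}

The stationarity bound for AlphaGrad rests on the fact that each normalized coordinate has absolute value at most one. Using this fact at every steepness between $0$ and $\alpha$ controls both the length and the alignment of the update, and it identifies $\eta\tanh\alpha$ as the effective step size in the bound. As in \cite{Sane}, the analysis concerns exact gradients without momentum.

\end{document}
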